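\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ih}{\hat\imath}
\newcommand{\SL}{\texttt{SL-BAI}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{The Price of Few Allocations in Bayesian Fixed-Budget\\ Best-Arm Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Bayesian fixed-budget best-arm identification with an arbitrary Gaussian prior, and ask how much budget is lost when the Bayes-optimal sequential policy is replaced by $R$ fixed allocations. For $K$ arms in dimension $d$, the worst-case loss is a factor $\min\{d,K^{1/R}\}$, up to logarithmic terms. With this overhead, our algorithm is within a factor $\mathcal O(R)$ of the Bayes-optimal probability of error, for every prior and every budget. The number of arms can be replaced by the size of any set that is likely to contain the best arm, so prior information substitutes for adaptivity at an explicit rate. We prove a matching lower bound in linear and hierarchical bandits. For independent arms, two allocations already reduce the overhead to logarithmic terms.
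\end{abstract}

\section{INTRODUCTION}

In Bayesian fixed-budget best-arm identification (BAI), the mean rewards of $K$ arms are drawn from a known prior, and a learner uses $n$ noisy observations to find the largest. The learner is judged by its \emph{probability of error} (PoE), averaged over the prior \citep{atsidakou}. The smallest possible value, $\cP_n^\star$, is that of the Bayes-optimal policy, a dynamic program that revises its plan after every observation. Many experiments cannot be run in this way. Clinical trials and hyper-parameter searches, for example, are often launched in a few large batches.

\textbf{The value of adaptivity.} \citet{nguyen} proposed \texttt{PI-BAI}, which fixes all its pulls from the prior, and bounded its PoE in multi-armed, linear and hierarchical bandits. They found it competitive with elimination methods. However, the lower bound available to them covers only two arms, so their results do not say what a fixed allocation loses against the best sequential policy, or how much of this loss a few revisions would recover. We therefore ask: \emph{How many more pulls do $R$ fixed allocations need in order to compete with the Bayes-optimal policy?}

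\textbf{Prior works on Bayesian and batched BAI.} \citet{atsidakou} analyze an elimination method with $\lceil\log_2K\rceil$ stages for independent arms with equal prior variances, and prove the two-armed lower bound mentioned above. Optimal Bayesian rates with more arms are known when the prior is held fixed and the budget grows or the error vanishes \citep{komiyama,jang,russo}. Trade-offs between stages and samples have been studied for frequentist bandits without structure \citep{agarwal,tao}. For linear bandits, \citet{maiti} exhibit a polynomial minimax gap between fixed and adaptive designs. To our knowledge, no earlier work gives the trade-off against $\cP_n^\star$ itself, for correlated priors and finite budgets. Appendix~\ref{app:related} gives more details.

\textbf{Contributions.} \textbf{1)} We introduce Shortlist BAI (\SL). It uses $R$ fixed allocations of $\tilde{\mathcal O}(\min\{d,K^{1/R}\}\,n)$ pulls each, and its PoE is at most $\mathcal O(R)\,\cP_n^\star+\delta$, where $\tilde{\mathcal O}$ hides powers of $\log(RK/\delta)$. This holds for every Gaussian prior, noise level and budget. \textbf{2)} The same bound holds with $K$ replaced by the number of arms that are plausibly optimal under the prior. \textbf{3)} We show that the factor $\min\{d,K^{1/R}\}$ is necessary up to logarithmic terms, for every $R$. \textbf{4)} We show that this cost is due to correlations: for independent arms, two allocations of $\tilde{\mathcal O}(n)$ pulls suffice.

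\section{SETTING AND ALGORITHM}

\textbf{Notation.} We write $[K]=\{1,\dots,K\}$, and $C[S]$ for the principal submatrix of $C$ on a set $S$. The positive semi-definite order is $\preceq$. An \emph{allocation} is a vector $w\in\mathbb N^K$ of pull counts, and its size is $|w|=\sum_iw_i$.

\textbf{Background.} The vector of mean rewards and the observations follow
\begin{equation}\label{eq:model}
\theta\sim\cN(\mu_0,\Sigma_0),\qquad Y_t\mid\theta,I_t\sim\cN(\theta_{I_t},\sigma^2),
\end{equation}
where $I_t\in[K]$ is the arm pulled at time $t$, the noise terms are independent, and $\sigma>0$. The matrix $\Sigma_0$ is arbitrary, and $d$ denotes its rank. We only assume that no two coordinates of $\theta$ are almost surely equal, so that the best arm $i_*=\argmax_i\theta_i$ is almost surely unique.

This covers the three models of \citet{nguyen}. In a multi-armed bandit (MAB), $\Sigma_0$ is diagonal. In a linear bandit, $\theta_i=x_i^\top\beta$ for a Gaussian vector $\beta$, and $d\le\dim\beta$. In a hierarchical bandit, independent Gaussian terms are added to $x_i^\top\beta$. In all cases the posterior is Gaussian, and its covariance $\Sigma_w$ depends only on the pull counts $w$, even if the pulls were chosen adaptively.

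A policy $\pi$ that recommends the arm $J$ has expected PoE $\cP(\pi)=\P(J\ne i_*)$. We let $\cP_n^\star$ be the infimum of $\cP(\pi)$ over all adaptive, possibly randomized, policies with at most $n$ pulls. An \emph{$R$-stage policy} chooses at most $R$ allocations in turn, each depending only on the rewards of the earlier stages. Thus \texttt{PI-BAI} with prior-dependent weights is a one-stage policy.

\subsection{Shortlist BAI}

\SL{} takes as input a number of stages $R$, the budget $n$ of the policy to be matched, a tolerance $\delta\in(0,1)$, and an initial shortlist $S_1$ of $k\ge2$ arms. The default is $S_1=[K]$. Throughout the paper,
\begin{equation}\label{eq:param}
L=\Big\lceil\log\frac{200Rk}{\delta}\Big\rceil\ge6,\qquad
\kappa=ke^{-L}\le\frac{\delta}{200R},\qquad
\eta=\frac1{100L^2},\qquad \eps=\frac1{8\sqrt L}.
\end{equation}
The function \texttt{Alloc}, and a slightly smoothed version $\ih$ of the best arm in $S_1$, are defined in Section~\ref{sec:alloc}.

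\begin{algorithm}[h]
\caption{Shortlist BAI (\SL)}
\begin{algorithmic}[1]
\State $S\gets S_1$, \ $w\gets0$, \ $m\gets k^{1/R}$
\For{$r=1,\dots,R$}
\State $c\gets\min\{1,\ 1500L^3m/|S|\}$
\State $w'\gets\texttt{Alloc}(w,S,c)$; pull the allocation $w'-w$; $w\gets w'$
\If{$c=1$} \Return the arm with the largest posterior probability of being $i_*$
\EndIf
\State Keep in $S$ the $\lfloor|S|/m\rfloor$ arms with the largest posterior probability of being $\ih$
\EndFor
\end{algorithmic}
\end{algorithm}

If stage $R$ is reached, then $|S|\le m$ and $c=1$, so the algorithm always returns an arm. Arms outside the shortlist may still be pulled, since they can be informative about the others.

\textbf{Analysis overview.} We show that one allocation of $\tilde{\mathcal O}(mn)$ pulls allows the shortlist to be divided by $m$, while the best arm is lost with probability $\mathcal O(\cP_n^\star+\kappa)$. The algorithm does not need to know $\cP_n^\star$ or the Bayes-optimal policy.

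\section{ALLOCATION STRATEGY}\label{sec:alloc}

\textbf{Smoothing.} To avoid any dependence on the condition number of $\Sigma_0$, we work with
\[
g=\theta_{S_1}+\zeta,\qquad \zeta\sim\cN(0,C_\infty),\qquad C_\infty=e^{-4L}\,\Sigma_0[S_1]+\nu I,\qquad \ih=\argmax_{j\in S_1}g_j,
\]
where $\zeta$ is independent of everything else and is never observed. We take $\nu>0$ small enough that
\begin{equation}\label{eq:smooth}
\P\Big(\ih\ne\argmax_{j\in S_1}\theta_j\Big)\le\kappa ,
\end{equation}
which is always possible (Appendix~\ref{app:alloc}). The posterior covariance of $g$ is $C_w=\Sigma_w[S_1]+C_\infty$.

\textbf{Design criterion.} For a positive-definite matrix $C$ indexed by $S$, let $\Psi_1(C)=\log\det C$ and
\begin{equation}\label{eq:psi}
\Psi_c(C)=\min_{\lambda\in(0,\infty)^S}\Big\{\log\det\big(I+\diag(\lambda)\,C\big)-c\sum_{j\in S}\log\lambda_j\Big\},\qquad 0<c<1.
\end{equation}
This is a convex problem in the variables $\log\lambda_j$. The case $c=1$ is the log-determinant criterion behind the G-optimal allocation of \citet{nguyen}. The criterion satisfies $\Psi_c(tC)=\Psi_c(C)+c|S|\log t$, so it behaves like a log-determinant in dimension $c|S|$. This is why it can be nearly minimized with fewer pulls.

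\textbf{Allocation by saturation.} The function $\texttt{Alloc}(w,S,c)$ replaces $w$ by $w+u$ as long as there is an allocation $u$ with
\begin{equation}\label{eq:sat}
|u|\le n\qquad\text{and}\qquad \Psi_c(C_{w+u}[S])<\Psi_c(C_w[S])-\eta ,
\end{equation}
and then returns $w$. Only covariances are involved, so no pull is made during this computation.

\begin{lemma}[Saturated allocations]\label{lem:alloc}
\emph{\texttt{Alloc}} adds at most $500L^3\min\{d,c|S|\}\,n$ pulls. Let $w$ be its output and $C=C_w[S]$. There is a diagonal matrix $D$, zero if $c=1$ and positive definite otherwise, such that the following holds for every $|u|\le n$, with $C'=C_{w+u}[S]$:
\begin{equation}\label{eq:info}
\log\det(C+D)-\log\det(C'+D)\le\eta .
\end{equation}
If $c<1$, then $\Gamma=(C^{-1}+D^{-1})^{-1}$ and $\Gamma'=(C'^{-1}+D^{-1})^{-1}$ also satisfy
\begin{equation}\label{eq:weak}
\Gamma\preceq\frac1c\,\diag(\Gamma_{jj})_{j\in S},\qquad
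\sum_{j\in S}\frac{\Gamma_{jj}-\Gamma'_{jj}}{\Gamma_{jj}}\le\frac\eta c .
\end{equation}
\end{lemma}

\textbf{Allocation by single pulls.} The search over $u$ in \eqref{eq:sat} may be expensive. Let $\chi=1+\max_i(\Sigma_0)_{ii}/\sigma^2$. One may instead add one pull at a time, as long as some pull lowers the criterion by more than $\eta/(\chi n)$. Lemma~\ref{lem:alloc} and Theorem~\ref{thm:main} then hold with $\chi$ times as many pulls (Appendix~\ref{app:alloc}). When the prior variances are at most the noise variance, $\chi\le2$.

\section{GUARANTEES ACROSS BANDIT SETTINGS}

\subsection{General Gaussian Priors}

Our main result compares \SL{} with the Bayes-optimal policy for the same prior. The proof is outlined in Section~\ref{sec:scheme} and completed in Appendix~\ref{app:main}.

\begin{theorem}[Upper bound for every Gaussian prior]\label{thm:main}
Consider the model \eqref{eq:model}, integers $n,R\ge1$, $\delta\in(0,1)$, and any set $S_1$ of $k\ge2$ arms. Then \emph{\SL} uses at most $R$ stages, each of at most
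\[
500L^3\min\big\{d,\ 1500L^3k^{1/R}\big\}\,n
\]
pulls, and its expected PoE satisfies
\[
\cP(\emph{\SL})\le52R\,\big(\cP_n^\star+\P(i_*\notin S_1)\big)+\delta .
\]
\end{theorem}

The constants are universal and have not been optimized. Since $\delta$ enters the budget only through $L$, it can be taken of the order of $\cP_n^\star$.

The final decision may also be the arm with the largest posterior mean, as in \texttt{PI-BAI}, at the cost of doubling the bound. Indeed, an arm that is optimal with posterior probability above $1/2$ has the largest posterior mean. If there is no such arm, every decision errs with posterior probability at least $1/2$.

\textbf{Prior information replaces stages.} Suppose that $k$ arms contain the best arm except with prior probability $\mathcal O(\cP_n^\star)$. The overhead is then $\tilde{\mathcal O}(k^{1/R})$, however large $K$ and $d$ are, and although the Bayes-optimal policy may use all $K$ arms. In particular, a single fixed allocation loses at most a factor $\tilde{\mathcal O}(k)$. With an overhead of $\tilde{\mathcal O}(m)$ per stage, $\lceil\log k/\log m\rceil$ stages suffice, so a prior that divides the number of plausible arms by $m$ saves one stage.

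\textbf{A lower bound for any number of arms.} The theorem can also be read in the other direction. With $S_1=[K]$ and $R=\lceil\log K\rceil$, it gives
\[
\cP_n^\star\ \ge\ \frac{\cP(\SL)-\delta}{52R}\ \ge\ \frac{\cP_N^\star-\delta}{52R},\qquad N=\mathcal O(nL^7).
\]
The middle term is a prior-dependent lower bound on the PoE of every adaptive policy. It has no closed form, but it can be estimated by simulation. By the second inequality, it is tight up to logarithmic factors in the budget and in the error.

\subsection{Linear and Hierarchical Bandits}

\begin{theorem}[Lower bound for structured bandits]\label{thm:lower}
Let $R,B\ge1$ be integers, $M=2^B$ and $\delta>0$. There is a linear bandit with a standard Gaussian prior on $\beta$, $K=2M^R$ arms and dimension at most $(R+1)MB$, such that:
\begin{enumerate}
\item $\cP_n^\star\le\delta$ for $n=R(B+1)+2$;
\item every $R$-stage policy with at most $M/(4R)$ pulls has expected PoE at least $1/3$.
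\end{enumerate}
Both statements also hold for the hierarchical bandit obtained by adding an independent $\cN(0,1)$ term to each mean reward.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The instance has a large signal-to-noise ratio, and its difficulty lies in finding out which arms to pull.

\textbf{Tightness of the trade-off.} Given $K$ and $d$, take the largest $M=2^B$ with $2M^R\le K$ and $(R+1)MB\le d$, and take $\delta=1/(200R)$. On this instance, Theorem~\ref{thm:main} gives a PoE below $1/3$. Any $R$-stage policy that does so needs at least
\[
\frac{\min\{d,K^{1/R}\}}{\mathrm{poly}(R,\log K)}\;n
\]
pulls. The range of interest is $R\le\lceil\log K\rceil$, where the two theorems match up to logarithmic factors. In particular, $\Theta(\log K/\log\log K)$ stages are necessary and sufficient to come within polylogarithmic factors of the Bayes-optimal policy for all priors.

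\subsection{Multi-Armed Bandits}

For independent arms, a warm-up followed by one more allocation is enough. \citet{nguyen} use this format in a variant of \texttt{PI-BAI} that their theory does not cover. Here the warm-up is itself a fixed allocation.

\begin{theorem}[Two stages for MAB]\label{thm:mab}
Let $\Sigma_0$ be diagonal and positive definite, and let $L$ be given by \eqref{eq:param} with $k=K$ and $R=2$. For every $n\ge1$, there is a two-stage policy with $\mathcal O(nL^5)$ pulls whose expected PoE is at most $25\,\cP_n^\star+\delta$.
\end{theorem}

The policy and its analysis are in Appendix~\ref{app:mab}.

\section{PROOF SCHEME}\label{sec:scheme}

The Bayes-optimal policy has no usable description, so we work with a property shared by all policies. Let $X\sim\cN(\mu,\Gamma)$. We call a $\sigma$-field $\cF$ a \emph{Gaussian observation} of $X$ if the law of $X$ given $\cF$ is $\cN(\mu+b,\Gamma-A)$, where the vector $b$ and the matrix $0\preceq A\preceq\Gamma$ are $\cF$-measurable. The history of any adaptive policy is of this kind. Computing $\E e^{x^\top X}$ by conditioning on $\cF$ gives
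\begin{equation}\label{eq:mgf}
\E\exp\big(x^\top b-\tfrac12x^\top Ax\big)=1\qquad\text{for every vector }x.
\end{equation}

\textbf{Side information that removes correlations.} At the end of a stage, imagine being given $Z=g_S+\cN(0,D)$, with $D$ as in Lemma~\ref{lem:alloc}. By \eqref{eq:weak}, the shortlisted arms are weakly correlated given $Z$, and $n$ further pulls can noticeably reduce the variance of only a few of them. In this situation, a policy can be accurate only if few arms are likely to be optimal in the first place.

\begin{lemma}[Accurate policies imply short lists]\label{lem:list}
Let $g\sim\cN(\mu,\Gamma)$ in $\mathbb R^k$ with $\Gamma\succ0$, and let $h_j^2=\Gamma_{jj}$ and $\ih=\argmax_jg_j$. Let $S\subseteq[k]$ and $\ell\ge1$ satisfy $\Gamma[S]\preceq\ell\diag(h_j^2)_{j\in S}$. Let $\cF$ be a Gaussian observation of $g$, let $J\in[k]$ be $\cF$-measurable, and set
\[
E=\big\{j\in S:\ A_{jj}>h_j^2/(512L^2)\big\}.
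\]
Then there is a deterministic set $T\subseteq S$ with
\[
\P(\ih\in S\setminus T)\le12\,\P(J\ne\ih)+17\kappa .
\]
It is the union of $2L$ values that $E$ takes with positive probability and of at most $1408\,\ell L^3$ other arms.
\end{lemma}

To prove this, we group runs by the value of $\max_jg_j$. In a run where this maximum is at most $v$, an accurate policy must have examined nearly all arms that could exceed $v$. One run for each of $2L$ values of $v$ then supplies the list. We never use a union bound over pairs of arms, which would overcount similar arms.

\textbf{Removing the side information.} The list obtained in this way depends on $Z$, which is not available. By \eqref{eq:info}, however, no policy with $n$ pulls learns much about $Z$. Its recommendation therefore also falls in the list built from an independent copy of $Z$.

\begin{lemma}[Decoupling]\label{lem:dec}
Let $Z\sim\cN(\mu,\Gamma)$ with $\Gamma\succ0$, and let $\cF$ be a Gaussian observation of $Z$ such that $\log\det\Gamma-\log\det(\Gamma-A)\le\eta$ almost surely. Let $J$ be $\cF$-measurable, and let $Z'$ be a copy of $Z$ independent of $\cF$. Then, for every measurable set $\mathcal E$,
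\[
\P\big((J,Z')\in\mathcal E\big)\le\tfrac32\,\P\big((J,Z)\in\mathcal E\big)+5e^{-L}.
\]
\end{lemma}

Hence a good short list exists that depends only on the data collected so far. The list kept by \SL{} is at least as good, since it has the largest posterior probability among lists of its size.

\section{CONCLUSION}

We determined, up to logarithmic factors, the worst-case budget needed to compete with the Bayes-optimal policy using $R$ fixed allocations. Prior information and additional stages play the same role, as both shorten the list of plausible arms. Correlations between arms are what can make many stages necessary.

Our bounds describe orders of magnitude, and their constants are too large to guide the tuning of an experiment. Because of the factor $52R$, Theorem~\ref{thm:main} is informative only when the Bayes-optimal error is small. We do not know whether this factor can be made independent of $R$. The analysis also assumes a well-specified Gaussian prior, and extending it to other log-concave priors is open.

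\appendix
\section*{ORGANIZATION OF THE APPENDIX}
Appendix~\ref{app:related} discusses related results and the origin of our tools. Appendix~\ref{app:proofs} contains all proofs.

\section{EXTENDED RELATED WORK}\label{app:related}

\textbf{Few stages.} The closest trade-off is that of \citet{tao}, for frequentist collaborative BAI without structure. Their loss is also an $R$-th root, and our geometric schedule of shortlist sizes is theirs. They sample the active arms uniformly and compare empirical means. This does not suffice here, because the Bayes-optimal policy can exploit the prior and learn about an arm without pulling it. \citet{jin} obtain asymptotically optimal fixed-confidence guarantees with a constant number of batches. Batched Gaussian process bandits \citep{desautels,li} have regret bounds comparable to those known for sequential methods, but are not compared with the optimal policy for the given prior.

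\textbf{Bayesian benchmarks.} \citet{russo} find the order of the Bayesian sample complexity as the error tends to zero, including for dependent priors. \citet{huang} study fixed-budget BAI with abstention under product priors. \citet{chen} compete with the optimal policy in Bayesian active learning, using a fully sequential algorithm for finitely many hypotheses and binary tests.

\textbf{Tools.} The criterion \eqref{eq:psi} is a capacity in the sense of \citet{gs}, and the first inequality in \eqref{eq:weak} is a regularized form of the scaling of \citet{forster}. Lemma~\ref{lem:shift} is a multiplicative form of Gaussian anti-concentration \citep{cck}. The proof of Lemma~\ref{lem:avg}(b) is an argument of Maurey, in the stochastic localization form of \citet{el}; see also \citet{hua}. Lemma~\ref{lem:dec} uses the method of mixtures, as in \citet{abbasi}. The resampling in Lemma~\ref{lem:list} is in the spirit of \citet{osss}, and Theorem~\ref{thm:lower} embeds pointer chasing \citep{nw} in a linear bandit.

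\section{PROOFS}\label{app:proofs}

\subsection{Technical Results}

\begin{lemma}[Shifting a threshold]\label{lem:shift}
Let $X$ be a nondegenerate Gaussian vector in $\mathbb R^q$ with unit variances and arbitrary means. Then
\[
\P\big(\max_jX_j>-\eps\big)\le\tfrac32\,\P\big(\max_jX_j>\eps\big)+qe^{-L}.
\]
\end{lemma}
\begin{proof}
Let $\mathcal D_j$ be the set of vectors $x$ whose unique largest coordinate is $x_j$, with $x_j>-\eps$ and $x_j-\E X_j\le\sqrt{2L}$. The Gaussian tail bound gives $\P(\max_jX_j>-\eps)\le\sum_j\P(X\in\mathcal D_j)+qe^{-L}$.

The translation by $\tau_j=2\eps\,\mathrm{Cov}(X,X_j)$ raises coordinate $j$ by $2\eps$ and the others by at most $2\eps$. Hence the sets $\mathcal D_j+\tau_j$ are disjoint and contained in $\{\max_jx_j>\eps\}$. A change of variables gives
\[
\P(X\in\mathcal D_j+\tau_j)=\E\big[\mathbf 1_{\mathcal D_j}(X)\,e^{-2\eps(X_j-\E X_j)-2\eps^2}\big]\ge\tfrac23\,\P(X\in\mathcal D_j),
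\]
because $2\eps\sqrt{2L}+2\eps^2<\log(3/2)$. Summing over $j$ proves the claim.
\end{proof}

\begin{lemma}[Conditioning on a convex set]\label{lem:avg}
Let $\Gamma\succ0$ and let $\cK$ be a closed convex set of probability $\rho>0$ under $\cN(\mu,\Gamma)$. Let $X$ have this law conditioned on $\cK$, and let $a=\E X-\mu$. Then:
\begin{enumerate}
\item[(a)] $aa^\top\preceq2\log(1/\rho)\,\Gamma$;
\item[(b)] on an extended probability space, $X-a=(X^++X^-)/2$, where $X^+$ and $X^-$ each have law $\cN(\mu,\Gamma)$.
\end{enumerate}
\end{lemma}
\begin{proof}
By an affine change of variables, assume that $\mu=0$ and $\Gamma=I$. Jensen's inequality gives $e^{\|a\|^2}\le\E e^{a^\top X}\le e^{\|a\|^2/2}/\rho$, which proves (a).

For (b), observe the process $tX+B_t$, where $B$ is an independent Brownian motion. The posterior at time $t$ is a Gaussian law with covariance $I/(1+t)$, conditioned on $\cK$. Conditioning a Gaussian law on a convex set does not increase its covariance \citep{bl}, so the posterior covariance satisfies $0\preceq G_t\preceq I/(1+t)$. By the filtering equation, the posterior mean has increments $G_t\,dW_t$, where $W$ is the innovation Brownian motion. The posterior mean converges to $X$, so $X-a=\int_0^\infty G_t\,dW_t$. With an independent Brownian motion $W'$, set
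\[
X^\pm=\int_0^\infty G_t\,dW_t\pm\int_0^\infty\big((1+t)^{-2}I-G_t^2\big)^{1/2}dW'_t .
\]
Each of these is the limit of a continuous martingale with deterministic quadratic variation, of total $\int_0^\infty(1+t)^{-2}dt\;I=I$. Both are therefore standard Gaussian.
\end{proof}

\subsection{Proofs for the Allocation Strategy}\label{app:alloc}

\textbf{Proof of \eqref{eq:smooth}.} Fix distinct $i,j\in S_1$, and let $s^2$ be the variance of $\theta_i-\theta_j$. Smoothing reverses this pair only if $\theta_i-\theta_j$ lies between $0$ and $\zeta_j-\zeta_i$. If $s>0$, this has probability at most $\E|\zeta_i-\zeta_j|/(s\sqrt{2\pi})$, which tends to $e^{-2L}/\pi$ as $\nu\to0$. If $s=0$, then $\theta_i-\theta_j$ is a nonzero constant and the probability tends to $0$. For small $\nu$, the sum over all pairs is at most $k^2e^{-2L}\le\kappa$. \qed

\medskip
\textbf{Proof of Lemma~\ref{lem:alloc}.} All matrices are restricted to $S$. For $c<1$, write $\Lambda=\diag(\lambda)$ and let $F(\lambda,C)$ be the objective in \eqref{eq:psi}. If $C\succeq\nu I$, then
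\[
F(\lambda,C)\ge\sum_{j\in S}\big(\log(1+\nu\lambda_j)-c\log\lambda_j\big).
\]
Each term is bounded below, and tends to $+\infty$ as $\lambda_j\to0$ or $\lambda_j\to\infty$. So the minimum is attained.

\emph{Number of pulls.} The criterion $\Psi_c$ is nondecreasing for $\preceq$. Rescaling $\lambda$ shows that $\Psi_c(tC)=\Psi_c(C)+c|S|\log t$. For every $w$,
\[
C_\infty\preceq C_w\preceq C_0=C_\infty+\Sigma_0\preceq(1+e^{4L})\,C_\infty\preceq e^{5L}C_\infty .
\]
Hence $\Psi_c(C_0)-\Psi_c(C_\infty)\le5Lc|S|$. Moreover, $\Sigma_0$ has rank at most $d$, so for every $\lambda$,
\[
F(\lambda,C_0)-F(\lambda,C_\infty)=\log\det\big(I+(\Lambda^{-1}+C_\infty)^{-1}\Sigma_0\big)\le5Ld .
\]
Choosing the minimizer for $C_\infty$ gives $\Psi_c(C_0)-\Psi_c(C_\infty)\le5Ld$. Both bounds also hold for $c=1$, with $\Lambda^{-1}$ replaced by $0$. Each step of \texttt{Alloc} lowers the criterion by more than $\eta$ and adds at most $n$ pulls. The total is at most $5L\min\{d,c|S|\}\,n/\eta$, as claimed.

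\emph{Properties of the output.} If $c=1$, then \eqref{eq:info} is the stopping condition. If $c<1$, let $\lambda$ minimize $F(\cdot,C)$ and set $D=\Lambda^{-1}$. The left side of \eqref{eq:info} equals
\begin{equation}\label{eq:env}
F(\lambda,C)-F(\lambda,C')\le\Psi_c(C)-\Psi_c(C'),
\end{equation}
which is at most $\eta$ by the stopping condition.

The derivative of $\log\det(I+\Lambda C)$ in $\lambda_j$ is $\Gamma_{jj}$, so optimality gives $\lambda_j\Gamma_{jj}=c$. Thus $\Gamma\preceq\Lambda^{-1}=c^{-1}\diag(\Gamma_{jj})$.

Finally, let $N=\Lambda^{1/2}C\Lambda^{1/2}$ and $N'=\Lambda^{1/2}C'\Lambda^{1/2}\preceq N$. Since $\Lambda^{1/2}\Gamma\Lambda^{1/2}=I-(I+N)^{-1}$, and likewise for $\Gamma'$,
\[
c\sum_{j\in S}\frac{\Gamma_{jj}-\Gamma'_{jj}}{\Gamma_{jj}}
=\tr(I+N')^{-1}-\tr(I+N)^{-1}
\le\log\frac{\det(I+N)}{\det(I+N')}\le\eta .
\]
The first inequality holds because $x\mapsto\log(1+x)+1/(1+x)$ is nondecreasing on $[0,\infty)$, and the ordered eigenvalues of $N'$ are at most those of $N$. The second is \eqref{eq:info}. \qed

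\medskip
\textbf{Allocation by single pulls.} The number of pulls is bounded as above. Since \eqref{eq:weak} was derived from \eqref{eq:info} and the choice of $D$, it remains to check \eqref{eq:info}.

Let $f(u)$ be its left side. Under the posterior with counts $w$, this is twice the mutual information between $Z=g_S+\cN(0,D)$ and the rewards of the fixed allocation $u$. Let $\bar\Sigma\preceq\Sigma_w$ be the covariance of $\theta$ given also $Z$, and let $U=\diag(u)/\sigma^2$. By the symmetry of mutual information and the concavity of $\log\det$,
\[
f(u)=\log\frac{\det(I+U^{1/2}\Sigma_wU^{1/2})}{\det(I+U^{1/2}\bar\Sigma U^{1/2})}\le\sum_iu_i\,\frac{(\Sigma_w-\bar\Sigma)_{ii}}{\sigma^2}.
\]
For the allocation $e_i$ that pulls arm $i$ once, the same formula and $\log x\ge1-1/x$ give $f(e_i)\ge(\Sigma_w-\bar\Sigma)_{ii}/(\chi\sigma^2)$. At termination, \eqref{eq:env} gives $f(e_i)\le\eta/(\chi n)$; for $c=1$ this is the stopping condition itself. Hence $f(u)\le\chi\sum_iu_if(e_i)\le\eta$. \qed

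\subsection{Proofs of the Two Main Lemmas}

\textbf{Proof of Lemma~\ref{lem:list}.} The assumption on $\Gamma[S]$ implies, for every vector $a$ and every $t\ge0$,
\begin{equation}\label{eq:spread}
aa^\top\preceq t\,\Gamma\quad\Longrightarrow\quad\sum_{j\in S}a_j^2/h_j^2\le t\ell .
\end{equation}
Indeed, the rank-one matrix $(a_ia_j/(h_ih_j))_{i,j\in S}$ is then at most $t\ell I$. For a deterministic set $F\subseteq S$ and real numbers $v,t$, define
\[
\psi_t(F,v)=\P\big(\exists j\in S\setminus F:\ g_j>v+th_j\big).
\]
This is nonincreasing in $v$. Applying Lemma~\ref{lem:shift} to $((g_j-v)/h_j)_{j\in S\setminus F}$ gives
\begin{equation}\label{eq:psishift}
\psi_{-\eps}(F,v)\le\tfrac32\,\psi_\eps(F,v)+\kappa .
\end{equation}

\emph{Step 1: reveal the value of the recommended arm.} Let $\cF^+$ be generated by $\cF$ and $g_J$. Given $\cF$, the index $J$ is fixed, so $\cF^+$ is again a Gaussian observation of $g$. Its parameters $(b^+,A^+)$ satisfy $A^+=A+aa^\top$ for a vector $a$ with $aa^\top\preceq\Gamma$. Let
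\[
E^+=E\cup\big\{j\in S:\ a_j^2>h_j^2/(512L^2)\big\}.
\]
By \eqref{eq:spread}, $|E^+\setminus E|\le512\,\ell L^2$. For $j\in S\setminus E^+$, we have $A^+_{jj}\le h_j^2/(256L^2)=\eps^2h_j^2/(4L)$.

\emph{Step 2: unexamined arms cause errors.} Let $\xi$ be an independent standard Gaussian vector and set
\[
g'=g-b^++(A^+)^{1/2}\xi .
\]
Given $\cF^+$, the law of $g'$ is $\cN(\mu,\Gamma)$. So $g'$ is a copy of $g$ independent of $\cF^+$. Integrating over $\xi$ and using \eqref{eq:mgf} gives $\E\exp\big(t(g'_j-g_j)-t^2A^+_{jj}\big)=1$ for all $t$. With $t=2L/(\eps h_j)$, Markov's inequality yields
\[
\P\big(j\notin E^+,\ g'_j-g_j>\eps h_j\big)\le e^{-L}\qquad(j\in S).
\]
Suppose that none of these events occurs and that $g'_j>g_J+\eps h_j$ for some $j\in S\setminus E^+$. Then $g_j>g_J$, so $J\ne\ih$. Both $E^+$ and $g_J$ are $\cF^+$-measurable. Writing $p=\P(J\ne\ih)$, we obtain
\begin{equation}\label{eq:threat}
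\E\,\psi_\eps(E^+,g_J)\le p+\kappa .
\end{equation}

\emph{Step 3: choose one run per level.} The variable $g_{\max}=\max_{j\in[k]}g_j$ has a continuous distribution function. Let $v_0=\infty$, and for $s\ge1$ choose $v_s$ with $\P(g_{\max}\le v_s)=2^{-s}$. Among the finitely many values that $E^+$ takes with positive probability, let $E_s$ minimize $\psi_\eps(\cdot,v_s)$.

The events $\{v_{s+1}<g_{\max}\le v_s\}$ are disjoint and have probability $2^{-s-1}$. On the $s$-th event, $g_J\le v_s$, and so $\psi_\eps(E^+,g_J)\ge\psi_\eps(E_s,v_s)$ almost surely. Thus \eqref{eq:threat} gives
\begin{equation}\label{eq:levels}
\sum_{s\ge1}2^{-s-1}\,\psi_\eps(E_s,v_s)\le p+\kappa .
\end{equation}

\emph{Step 4: build the list.} For $1\le s\le2L$, the set $\cK_s=\{x:\max_jx_j\le v_{s-1}\}$ is convex and has probability $2^{1-s}$. Let
\[
a^s=\E[g-\mu\mid g\in\cK_s],\qquad F_s=\{j\in S:\ a^s_j>\eps h_j\},\qquad T=\bigcup_{s=1}^{2L}(E_s\cup F_s).
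\]
Lemma~\ref{lem:avg}(a) gives $a^s(a^s)^\top\preceq3L\,\Gamma$. By \eqref{eq:spread}, $|F_s|\le3L\ell/\eps^2=192\,\ell L^2$. So $T$ consists of $2L$ values of $E$ and at most $2L(512+192)\ell L^2=1408\,\ell L^3$ other arms.

Suppose that $\ih\in S\setminus T$ and $v_s<g_{\max}\le v_{s-1}$. Then $g\in\cK_s$, and the arm $j=\ih$ lies in $S\setminus E_s$ and satisfies $g_j-a_j^s>v_s-\eps h_j$. By Lemma~\ref{lem:avg}(b), given $g\in\cK_s$, the vector $g-a^s$ is the average of two $\cN(\mu,\Gamma)$ vectors. If a coordinate of the average exceeds a threshold, so does that coordinate of one of the two vectors. Therefore
\[
\P\big(\ih\in S\setminus T,\ v_s<g_{\max}\le v_{s-1}\big)\le2^{1-s}\cdot2\,\psi_{-\eps}(E_s,v_s).
\]
Also, $\P(g_{\max}\le v_{2L})=4^{-L}\le\kappa$. Summing over $s$ and using \eqref{eq:psishift} and \eqref{eq:levels},
\[
\P(\ih\in S\setminus T)\le\kappa+\sum_{s=1}^{2L}2^{2-s}\Big(\tfrac32\,\psi_\eps(E_s,v_s)+\kappa\Big)\le\kappa+12(p+\kappa)+4\kappa=12p+17\kappa .
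\]
\qed

\medskip
\textbf{Proof of Lemma~\ref{lem:dec}.} By an affine change of variables, assume that $\mu=0$ and $\Gamma=I$. Then $\tr A\le-\log\det(I-A)\le\eta$. In particular, $A\preceq\eta I\preceq I/2$ and $(I-A)^{-1}\preceq I+2A$. The density $\rho$ of $\cN(b,I-A)$ with respect to $\cN(0,I)$ therefore satisfies
\[
\log\rho(z)\ge\tfrac12\|z\|^2-\tfrac12\|z-b\|^2-(z-b)^\top A(z-b)\ge z^\top b-\tfrac32\|b\|^2-2z^\top Az .
\]
We bound the three terms at $z=Z'$. Integrating \eqref{eq:mgf} over $x\sim\cN(0,I/\eta)$ gives
\[
1=\E\Big[\det(I+A/\eta)^{-1/2}\exp\big(\tfrac12b^\top(\eta I+A)^{-1}b\big)\Big]\ge e^{-1/2}\,\E\,e^{\|b\|^2/(4\eta)} .
\]
Since $Z'$ is independent of $\cF$ and $\det(I-A/(2\eta))\ge1-\tr A/(2\eta)\ge1/2$, we also have $\E\,e^{Z'^\top AZ'/(4\eta)}\le\sqrt2$. By Markov's inequality and the Gaussian tail bound, outside an event of probability at most $(\sqrt e+\sqrt2+1)e^{-L}\le5e^{-L}$,
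\[
\|b\|^2\le4\eta L,\qquad Z'^\top AZ'\le4\eta L,\qquad Z'^\top b\ge-\sqrt{2L}\,\|b\| .
\]
These inequalities imply $\log\rho(Z')\ge-\sqrt{8\eta}\,L-14\eta L\ge-\log(3/2)$. Hence
\[
\P\big((J,Z)\in\mathcal E\big)=\E\big[\rho(Z')\,\mathbf 1_{\mathcal E}(J,Z')\big]\ge\tfrac23\Big(\P\big((J,Z')\in\mathcal E\big)-5e^{-L}\Big),
\]
which is the claim. \qed

\subsection{Proof for General Gaussian Priors}\label{app:main}

\textbf{Proof of Theorem~\ref{thm:main}.} In every stage $c|S|\le1500L^3m$, so the bound on the number of pulls follows from Lemma~\ref{lem:alloc}.

Fix an adaptive policy $\pi$ with at most $n$ pulls. For the analysis only, run it on the same $\theta$ as \SL, with independent noise and without access to the data of \SL. Let $\cF$ be generated by its history and internal randomness, and let $u$ be its random pull counts. Let $J$ be its recommendation, replaced by a fixed element of $S_1$ if it falls outside $S_1$. By \eqref{eq:smooth}, both $\P(J\ne\ih)$ and $\P(\ih\ne i_*)$ are at most
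\[
\bar p=\cP(\pi)+\P(i_*\notin S_1)+\kappa .
\]

Consider stage $r$, with shortlist $S$ and parameter $c$. Let $\cH_r$ be the history of \SL{} after the pulls of this stage, and let $w$ be the total counts at that time. Write $\P_r=\P(\cdot\mid\cH_r)$ and $p_r=\P_r(J\ne\ih)$. Take $C$, $C'$ and $D$ from Lemma~\ref{lem:alloc}, and let $Z=g_S+\cN(0,D)$ with independent noise.

Under $\P_r$, the vector $g$ is Gaussian with covariance $C_w$. Given also $\cF$, it is Gaussian with covariance $C_{w+u}$. Thus $\cF$ is a Gaussian observation of $Z$ that reduces its covariance from $C+D$ to $C'+D$. Since \eqref{eq:info} holds for every $|u|\le n$, Lemma~\ref{lem:dec} applies under $\P_r$.

\emph{Stages with $c<1$.} Condition also on $Z=z$. Then $g$ is a nondegenerate Gaussian vector indexed by $S_1$, and its covariance on $S$ is the matrix $\Gamma$ of Lemma~\ref{lem:alloc}. The $\sigma$-field $\cF$ is a Gaussian observation of $g$ that reduces this block to $\Gamma'$. By \eqref{eq:weak}, Lemma~\ref{lem:list} applies with $\ell=1/c$, and $|E|\le512L^2\eta/c\le6/c$. It provides a set $T(z)\subseteq S$ with
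\[
|T(z)|\le\frac{12L+1408L^3}{c}\le\frac{|S|}{m}
\]
and $\P_r(\ih\in S\setminus T(z)\mid Z=z)\le12\,\P_r(J\ne\ih\mid Z=z)+17\kappa$. Taking the first such subset in a fixed order makes $T$ measurable. We average over $z$ and replace $\ih$ by $J$ to get
\[
\P_r\big(J\in S\setminus T(Z)\big)\le13p_r+17\kappa .
\]
Since $e^{-L}\le\kappa/2$, Lemma~\ref{lem:dec} gives
\[
\P_r\big(J\in S\setminus T(Z')\big)\le19.5\,p_r+28\kappa .
\]
As $Z'$ is independent of $J$, the same bound holds for some fixed list $T=T(z_0)$. Replacing $J$ by $\ih$ gives $\P_r(\ih\in S\setminus T)\le20.5\,p_r+28\kappa$.

The next shortlist $S'$ maximizes $\P_r(\ih\in\cdot)$ among subsets of $S$ of size at most $|S|/m$, so it satisfies this bound too. Taking expectations,
\[
\P(\ih\in S\setminus S')\le20.5\,\bar p+28\kappa .
\]

\emph{The last stage.} The shortlist sizes are deterministic, and hence so is the index $r\le R$ of the stage with $c=1$. Its shortlist $S$ satisfies
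\[
q:=\P(\ih\notin S)\le(R-1)(20.5\,\bar p+28\kappa).
\]
Now $Z=g_S$. Let $\phi(Z)$ be the index of its largest coordinate, so that $\phi(Z)=\ih$ whenever $\ih\in S$. Since $J$ and $Z'$ are independent under $\P_r$, Lemma~\ref{lem:dec} gives
\[
\min_{j\in S_1}\P_r\big(j\ne\phi(Z)\big)\le\P_r\big(J\ne\phi(Z')\big)\le\tfrac32\,\P_r\big(J\ne\phi(Z)\big)+5e^{-L}.
\]
A minimizer $j_0$ can be chosen as a function of $\cH_r$. Taking expectations, $\P(j_0\ne\phi(Z))\le\frac32(\bar p+q)+2.5\kappa$. The decision of \SL{} has the smallest PoE among all functions of $\cH_r$. Therefore
\begin{align*}
\cP(\SL)&\le\P\big(j_0\ne\phi(Z)\big)+\P\big(\phi(Z)\ne\ih\big)+\P(\ih\ne i_*)\\
&\le2.5\,(q+\bar p+\kappa)\ \le\ 52R\,\bar p+70R\kappa\\
&=52R\big(\cP(\pi)+\P(i_*\notin S_1)\big)+122R\kappa .
\end{align*}
By \eqref{eq:param}, $122R\kappa\le\delta$. Taking the infimum over $\pi$ completes the proof. \qed

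\subsection{Proof for Linear and Hierarchical Bandits}\label{app:lower}

\textbf{Proof of Theorem~\ref{thm:lower}.} An arm is a sequence $a=(a_1,\dots,a_{R+1})$, with $a_1,\dots,a_R\in\{\pm1\}^B$ and $a_{R+1}\in\{\pm1\}$. Set $a_0=\varnothing$. For each level $r\in\{0,\dots,R\}$ and each possible value $x$ of $a_r$, let $\beta_{r,x}$ be an independent standard Gaussian block with the dimension of $a_{r+1}$. Let $\sigma=1$ and
\[
\theta_a=\sum_{r=0}^RQ^{R+1-r}\,\langle a_{r+1},\beta_{r,a_r}\rangle ,
\]
where $Q$ is large. This is a linear bandit of the stated size. Define the arm $a^*$ recursively by $a^*_0=\varnothing$ and $a^*_{r+1}=\mathrm{sign}(\beta_{r,a^*_r})$.

Suppose that an arm $a$ first differs from $a^*$ in component $r+1$. As $Q\to\infty$, the leading term of $\theta_{a^*}-\theta_a$ is $Q^{R+1-r}\langle a^*_{r+1}-a_{r+1},\beta_{r,a^*_r}\rangle$, and its coefficient is almost surely positive. So $\P(i_*\ne a^*)\to0$.

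\emph{A sequential policy.} Suppose that $a_1^*,\dots,a_r^*$ have been found. Pull one arm with this prefix and $a_{r+1}=(1,\dots,1)$. Then, for each coordinate of $a_{r+1}$, pull the arm obtained by flipping that coordinate. After division by $2Q^{R+1-r}$, the differences between the first reward and the others converge in probability to the coordinates of $\beta_{r,a_r^*}$. Their signs give $a^*_{r+1}$ with probability tending to one. The whole procedure uses $R(B+1)+2$ pulls. Fix $Q$ so large that its PoE is at most $\delta$ and $\P(i_*\ne a^*)\le1/24$.

\emph{Policies with $R$ stages.} Consider such a policy with at most $N\le M/(4R)$ pulls. For $1\le r\le R$, let $\mathcal B_r$ be the event that some arm $a$ pulled in stages $1,\dots,r$ has $a_r=a_r^*$. Let $\mathcal B_0$ be the empty event.

Fix $r\in\{0,\dots,R\}$. The component $a_r^*$ is determined by the blocks of lower levels. Condition on these, on all other blocks except $\beta_{r,a_r^*}$, on the noise, and on the randomness of the policy. Then $a^*_{r+1}$ is still uniformly distributed. Until the policy pulls an arm with $a_r=a_r^*$, its observations do not involve the remaining block. So the occurrence of $\mathcal B_r$ is determined by the conditioning. If $\mathcal B_r$ does not occur, the conditioning also determines all data of the first $r$ stages.

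For $r<R$, these data determine the pulls of stages $1,\dots,r+1$, which cover at most $N$ values of $a_{r+1}$. Hence $\P(\mathcal B_{r+1}\setminus\mathcal B_r)\le N/M$, and $\P(\mathcal B_R)\le RN/M\le1/4$. For $r=R$, these data determine the recommendation, whose last component differs from $a^*_{R+1}$ with conditional probability $1/2$. The PoE is therefore at least $\frac12\cdot\frac34-\frac1{24}=\frac13$.

In the hierarchical version, the added terms do not grow with $Q$, so the limits above are unchanged. We include these terms in the conditioning, and the rest of the proof is the same. \qed

\subsection{Proof for Multi-Armed Bandits}\label{app:mab}

\textbf{Proof of Theorem~\ref{thm:mab}.} Let $h_j^2=(\Sigma_0)_{jj}$ and $t_j=\lceil\sigma^2/h_j^2\rceil$. Fix a policy $\pi$ with at most $n$ pulls and $p=\cP(\pi)\le\cP_n^\star+\kappa$.

\emph{Selecting arms from the prior.} Choose sets $T_1,T_2$ that maximize $\P(i_*\in T_1\cup T_2)$ subject to
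\[
\sum_{j\in T_1}t_j\le1024L^3n,\qquad |T_2|\le1408L^3 .
\]
Apply Lemma~\ref{lem:list} to $g=\theta$, $S=[K]$, $\ell=1$ and the history of $\pi$. If $\pi$ pulls arm $j$ exactly $u_j$ times, then $A_{jj}/h_j^2\le u_jh_j^2/\sigma^2$. Since $L$ is an integer, $j\in E$ implies $t_j\le512L^2u_j$. So every value of $E$ satisfies $\sum_{j\in E}t_j\le512L^2n$. The list provided by the lemma therefore meets the two constraints, and
\[
\P(i_*\notin T_1\cup T_2)\le12p+17\kappa .
\]

\emph{First stage.} If $|T_1|\le L$, keep all of $T_1$. Otherwise, choose $v$ with $\sum_{j\in T_1}\P(\theta_j>v)=L$, and pull each $j\in T_1$ exactly $128L^2t_j$ times. This takes $\mathcal O(nL^5)$ pulls. Keep the arms of $T_1$ whose empirical mean exceeds $v-\eps h_j$, or the first $5L$ of them if there are more. Let $S$ consist of the kept arms and $T_2$.

The best arm of $T_1$ is kept whenever the following three events all hold.
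\begin{enumerate}
\item Every empirical mean is within $\eps h_j$ of $\theta_j$. This fails with probability at most $2\kappa$.
\item Some $j\in T_1$ has $\theta_j>v$. By independence, this fails with probability at most $e^{-L}$.
\item At most $5L$ arms of $T_1$ have $\theta_j>v-2\eps h_j$. By Lemma~\ref{lem:shift} in dimension one, their expected number is at most $\frac32L+\kappa\le2L$. By independence and the Chernoff bound, this fails with probability at most $e^{2(e-1)L-5L}\le e^{-L}$.
\end{enumerate}
Hence $q:=\P(i_*\notin S)\le12p+20\kappa$.

\emph{Second stage.} Pull each arm of $S$ exactly $n$ times, which takes $\mathcal O(nL^3)$ pulls. Recommend the arm with the largest posterior probability of being optimal.

To bound the PoE, it suffices to analyze any decision based on the same data. Draw $\tilde\theta_j$, for $j\notin S$, independently from the posterior after the first stage, and set $\tilde\theta_j=\theta_j$ for $j\in S$. This posterior is a product measure, so $\tilde\theta$ and $\theta$ have the same joint law with the first-stage data. Simulate $\pi$ on $\tilde\theta$, using the second-stage rewards for arms in $S$ and generated rewards for the others.

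Except with probability $p+q$, the simulation returns the best arm of $\tilde\theta$ and this arm lies in $S$. It then equals $\argmax_{j\in S}\theta_j$, which is $i_*$ except with probability $q$. The PoE is thus at most
\[
p+2q\le25p+40\kappa\le25\,\cP_n^\star+65\kappa\le25\,\cP_n^\star+\delta .
\]
\qed

\end{document}
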